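\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathcal T}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\COMM}{\mathrm{COMM}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Talk First, Then Compare:\\ Optimal Multi-Round Conversations in AI-Assisted Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user can reveal preferences to an AI assistant by describing them or by choosing from menus of products. Dong, Jhunjhunwala and Kanoria studied one message followed by one menu. They found that an optimized assistant uses only the cheaper of communication and search, and that search takes a menu of size exponential in the number $d$ of features. We optimize over \emph{all conversations}, with any number of rounds, arbitrary messages and adaptively chosen menus. We keep their uniform prior on the sphere, error-free choices, mutual information cost for messages, and cost parameters of order $1/d$. We assume that the effort of inspecting a menu grows at least linearly with its size. This covers their logarithmic cost with any fixed cap on the menu size.

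We determine the regimes of operation for all cost parameters. On one side of a line, a single message and no search is exactly optimal. On the other side, every near-optimal conversation for large $d$ uses both communication and search in amounts linear in $d$. Search alone is never optimal for large $d$. When the search cost exceeds an explicit threshold, we also find the limiting optimal payoff and a policy that attains it. In the hybrid regime, the user first says \emph{which} trade-offs matter, in a message that is asymptotically worthless by itself. The assistant then shows $\Theta(d)$ menus that are fixed in advance and whose size does not depend on $d$. When effort is the number of pairwise comparisons, the solution is explicit.
\end{abstract}

\section{Introduction}

A shopper who consults an AI assistant rarely stops after one exchange. They describe what they want, look at a few options, point to the best one, add a remark, and look again. Each step takes effort. The designer of the assistant, which we call the \emph{agent}, must decide when to ask for a description, when to show products, how many to show, and when to stop.

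\citet{djk} introduced a tractable model of this trade-off. Preferences and products are unit vectors in $\RR^d$. The user sends one noisy message, at a cost proportional to its information content, and then chooses from one menu of $n$ products, at a cost proportional to $\log n$. For an agent that optimizes how the menu is sampled, they obtain a dichotomy for large $d$. If communication is cheaper, the agent recommends a single product. If search is cheaper, the user says nothing and inspects $e^{\Theta(d)}$ products.

This leaves open what an agent should do when it cannot show enormous menus but can hold a conversation. The problem is then a stochastic control problem whose state is a probability measure in dimension $d$. Its controls are all menus and all message channels.

\smallskip
\noindent\textbf{Research Question.} \emph{Among all ways of interleaving messages and menus, which conversation gives the user the highest payoff? How much should be said, when, and about what, and how large should the menus be?}

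\subsection{Main Contributions}

We determine which modes of interaction an optimal conversation uses, for all cost parameters. When search is not too cheap, we solve the problem exactly in the limit $d\to\infty$.

\subsubsection{Model}
We use the preference space, utility and communication cost of \citet{djk}, with cost parameters $c_c/d$ for communication and $c_s/d$ for search. The form of the messages, the contents of the menus and the order of the turns are unrestricted. The user picks their favorite from each menu without error. A menu of size $n$ takes effort $s(n)$, where $s$ is nondecreasing, grows at least linearly, and may be infinite for large $n$.

\subsubsection{Results and Insights}

\paragraph{The user can do all the talking first.} In every dimension, any conversation can be replaced, without loss, by one opening message followed by search. The joint design problem reduces to designing a search procedure for a risk-seeking user (Theorem~\ref{thm:first}).

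\paragraph{An exact solution and a rule for the menu size.} To each menu size $n$ we attach an index $b_n\ge0$. It depends on $s(n)$ and $c_s/c_c$, and not on $d$. Let $b^*$ be the largest index. In the limit $d\to\infty$, no conversation earns more than
\[
V(b^*)=\max_{0\le z<1}\Big\{\sqrt{1+b^*}\,z+\frac{c_c}{2}\log(1-z^2)\Big\}.
\]
If $c_s\,s(n)\ge0.7\,(n-1)$ for all $n$, this bound is attained for every $c_c$ (Theorem~\ref{thm:main}). The optimal policy uses only the menu size with the largest index, and its menus do not adapt to earlier choices. For $s(n)=n-1$, the solution is explicit and holds whenever $c_s\ge1/\sqrt{2\pi}$ (Theorem~\ref{thm:pairs}).

\paragraph{There is no search-only regime.} Fix any positive $c_s$ and $c_c$. If $c_c\le c_s\min_n s(n)/\log n$, communication alone is optimal. Otherwise, for large $d$, every near-optimal conversation uses $\Omega(d)$ nats of communication and $\Omega(d)$ search effort (Theorem~\ref{thm:regimes}). In particular, any fixed cap on the menu size turns the whole pure search regime of \citet{djk} into a hybrid regime, even though the number of rounds is unlimited.

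\subsection{Related Work}

\paragraph{AI-Assisted Decision Making.} The closest work is \citet{djk}. They find a hybrid regime for an agent that must sample from its posterior, and they show that it disappears under optimized sampling. The hybrid regime found here has a different cause and arises for a fully optimized agent. \citet{castro} study costly communication with a single output. \citet{park} study how many questions a generative tool should ask before it answers.

\paragraph{Costly Information Acquisition.} Messages are priced as in rational inattention \citep{sims}. The exponential form of our optimal messages is the logit rule of \citet{mm}. Comparing a dynamic strategy with a default rule that ignores the state is familiar from \citet{ssm}. Theorem~\ref{thm:first} combines these ideas with rotational symmetry.

\paragraph{Preference Elicitation and Quantization.} \citet{boutilier} formulates multi-round elicitation as a partially observed Markov decision process. Later work gives geometric heuristics \citep{toubia}, myopically optimal menus \citep{vb}, and policies that are optimal for posterior entropy \citep{pallone}. Our objective is the utility of the final product net of both costs, and we optimize over the whole horizon. Without messages, a sequence of menus is a tree-structured vector quantizer \citep{gn}. The factor $2/\pi$ that governs pairwise comparisons also appears in adaptive one-bit mean estimation \citep{kd}. The finite-dimensional problem that defines our index is related to Gaussian signal design \citep{mulgund} and Gaussian quantization \citep{gl}. We do not need to identify its maximizers for $n\ge3$.

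\paragraph{Convex Geometry.} Our upper bound is a Kraft-type inequality that we derive from a theorem of \citet{harge}. Ruling out the search-only regime requires a lower bound on the variance of the squared norm in a polyhedron. \citet{rv} proved such a bound, of order $d/\log d$, for the uniform measure on suitably normalized polytopes with polynomially many facets. We need order $d$, for Gaussian measure and linearly many facets. We prove it by a different method, which uses the logarithmic barrier of interior-point theory \citep{nn}.

\section{Model Description}

Let $d\ge4$. The user's preference vector $h$ has the uniform law $\sigma$ on the unit sphere $\mathcal S^{d-1}\subset\RR^d$. Every $\theta\in\mathcal S^{d-1}$ is a product, and its utility is $\ip h\theta$. We write $\gamma$ for the standard Gaussian measure, $g$ for a standard Gaussian vector, and $D(\cdot\|\cdot)$ for KL divergence. Logarithms are natural.

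\medskip
\noindent\textbf{User--Agent interaction.} A \emph{conversation} has a bounded number of turns. The bound is arbitrary and may depend on $d$. At each turn, the transcript so far determines one of the following actions through a measurable rule.
\begin{enumerate}[label=(\roman*)]
\item \emph{Communication.} The user sends a message $m$, drawn from an arbitrary kernel $p(\cdot\mid h,\text{transcript})$ on a standard Borel space. Its information content is the KL divergence of the agent's belief after the message from its belief before it.
\item \emph{Search.} The agent shows a menu of $n\ge2$ distinct products. The user points to the one with the highest utility, breaking ties by position. This takes effort $s(n)$. Sizes with $s(n)=\infty$ are not allowed.
\item \emph{Recommendation.} The agent stops and delivers a product $\theta$ of its choice.
\end{enumerate}
A message that is independent of $h$ is free, so randomized agents are included.

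\begin{assumption}\label{as:s}
The function $s:\{2,3,\dots\}\to(0,\infty]$ is nondecreasing and does not depend on $d$. Moreover, $s(2)<\infty$ and $s_0:=\inf_n s(n)/(n-1)>0$.
\end{assumption}

This assumption is in force throughout. Examples are the number of products inspected, $s(n)=n$, and the number of comparisons needed to find the favorite, $s(n)=n-1$. Another is the capped logarithmic cost, with $s(n)=\log n$ for $n\le k$ and $s(n)=\infty$ for $n>k$.

\medskip
\noindent\textbf{Objective.} Let $I$ be the expected total information content of the messages, and let $S$ be the total search effort. The payoff of a conversation $\pi$ and the optimal payoff are
\[
\mathcal P_d(\pi)=\EE\ip h\theta-\lambda_cI-\lambda_s\,\EE S,\qquad \OPT_d=\sup_\pi\mathcal P_d(\pi).
\]
We take $\lambda_c=c_c/d$ and $\lambda_s=c_s/d$ with fixed $c_c,c_s>0$, and we set
\[
\beta=\frac{c_s}{c_c},\qquad \beta_0=\max_{n\ge2}\frac{\log n}{s(n)}.
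\]

\subsection{Decomposition of a Conversation into a Message and a Search Tree}

A \emph{search tree} $\TT$ is a conversation with no communication turns. It is a finite tree, and the vectors that reach a given node form a convex cone. Each leaf $\ell$ has a cone $K_\ell$, a product $\theta_\ell$ and a total effort $S_\ell$. The cone $K_\ell$ is an intersection of at most $S_\ell/s_0$ halfspaces. We ignore nodes whose cones have measure zero. Define
\[
U_\TT(h)=\ip h{\theta_\ell}-\lambda_sS_\ell\qquad\text{for }h\in K_\ell .
\]

\begin{theorem}[Talk first]\label{thm:first}
The following hold in every dimension.
\begin{enumerate}
\item For every conversation with $I<\infty$, there is one that consists of a single message followed by a search tree that depends on the message. It has the same joint law of $(h,\theta,S)$ and uses information at most $I$.
\item For every search tree $\TT$ and every law $Q$ on $\mathcal S^{d-1}$ with $D(Q\|\sigma)<\infty$, there is a conversation with payoff $\EE_QU_\TT-\lambda_cD(Q\|\sigma)$. Its only message is an orthogonal matrix, by which the agent rotates $\TT$.
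\item The optimal payoff is
\begin{equation}\label{eq:risk}
\OPT_d=\sup_\TT\ \lambda_c\log\EE_\sigma\exp\big(U_\TT(h)/\lambda_c\big).
\end{equation}
\end{enumerate}
\end{theorem}

The message lets the user choose a search procedure that happens to suit them. Variation in how well a tree serves different users is therefore valuable, and \eqref{eq:risk} is the certainty equivalent of a risk-seeking user. The proof is in Appendix~\ref{app:first}.

A conversation without search corresponds to a tree with one leaf. The best payoff without search is therefore
\[
\COMM_d=\lambda_c\log\EE\,e^{h_1/\lambda_c},
\]
where $h_1$ is the first coordinate of $h$. It is attained by a von Mises--Fisher message $m$ with precision $1/\lambda_c$ and the recommendation $\theta=m$.

\section{Main Results and Insights}

\subsection{Intuitive Explanation}

For large $d$, the coordinates of $\sqrt d\,h$ behave like independent standard Gaussians. A comparison of two opposite products reveals the sign of one coordinate. It conveys $\log2$ nats and raises the squared length of the posterior mean by $2/\pi\approx0.64$. An ideal message with the same information content would raise it by about $2\log2\approx1.39$. The comparison is inefficient because the user is often nearly indifferent between the two products.

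A message can repair this by naming directions in which the user is far from indifferent. A small bias toward such directions improves the comparisons to first order, while its information cost is of second order. This suggests that some communication is worthwhile at any price.

The difficulty is to show that adaptive menus cannot do better. We use two properties of the set of users who reach a leaf. It is convex, which gives the exact upper bound. It typically has $O(d)$ facets, which rules out the search-only regime.

\subsection{The Index of a Menu Size}

For $b>0$, let $f_y(x)=\exp\big(\ip xy-\frac{1+b}2|y|^2\big)$, and define
\begin{equation}\label{eq:A}
A_n(b)=\sup_{y_1,\dots,y_n\in\RR^n}\ \EE\max_{i\le n}f_{y_i}(g).
\end{equation}
The expectation depends only on the Gram matrix of the $y_i$, so a larger ambient space gives the same supremum.

\begin{lemma}[Optimal designs]\label{lem:design}
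Let $n\ge2$.
\begin{enumerate}[label=(\roman*)]
\item The supremum in \eqref{eq:A} is attained by distinct vectors $y_1,\dots,y_k\in\RR^{n-1}$, with $2\le k\le n$, each of which gives the maximum on a set of positive measure. We call them an \emph{optimal design}.
\item Let $X\in\RR^{n-1}$ have the law $q$ with density $\max_if_{y_i}/A_n(b)$ with respect to $\gamma$. Let $Y$ be the $y_i$ that maximizes $f_{y_i}(X)$, and let $a=\EE|Y|^2$. Then $a>0$ and
\begin{gather*}
\EE[X\mid Y]=(1+b)Y,\qquad \EE X=0,\qquad \EE|X|^2=n-1+(1+b)a,\\
D(q\|\gamma)=\tfrac12(1+b)a-\log A_n(b).
\end{gather*}
\item The function $A_n$ is continuous and strictly decreasing on $(0,\infty)$, with limits $n$ at $0$ and $1$ at $\infty$. Also, $A_n(b)\le(1+1/b)^{(n-1)/2}$.
\item For any choice of optimal designs, $a\to\infty$ as $b\downarrow0$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:design}. If $\beta s(n)<\log n$, we define the \emph{index} $b_n$ as the unique solution of
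\begin{equation}\label{eq:index}
\log A_n(b_n)=\beta\,s(n).
\end{equation}
Otherwise we set $b_n=0$. Only finitely many indices are positive. Let $b^*=\max_nb_n$, and let $n^*$ be the smallest maximizer. Note that $b^*>0$ if and only if $\beta<\beta_0$.

For $b\ge0$, let $\zeta_b>0$ solve $\zeta_b(1+\zeta_b)=(1+b)/c_c^2$, and put
\begin{equation}\label{eq:V}
V(b)=\max_{0\le z<1}\Big\{\sqrt{1+b}\,z+\frac{c_c}2\log(1-z^2)\Big\}=c_c\Big(\zeta_b-\frac12\log(1+\zeta_b)\Big).
\end{equation}
The maximum is attained at $z^2=\zeta_b/(1+\zeta_b)$. The density of $h_1$ is proportional to $(1-z^2)^{(d-3)/2}$, so Laplace's method gives
\begin{equation}\label{eq:laplace}
\lim_{d\to\infty}\lambda_c\log\EE\exp\big(\sqrt{1+b}\,|h_1|/\lambda_c\big)=V(b),\qquad \lim_{d\to\infty}\COMM_d=V(0)>0 .
\end{equation}

\subsection{Theoretical Results and Insights for \texorpdfstring{$d\to\infty$}{large d}}

\begin{theorem}[The optimal conversation]\label{thm:main}
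Fix $c_s,c_c>0$.
\begin{enumerate}
\item \emph{Upper bound.} For every $d$,
\[
\OPT_d\le\lambda_c\log\EE\exp\big(\sqrt{1+b^*}\,|h_1|/\lambda_c\big).
\]
\item \emph{Exact value.} Suppose that $b^*=0$, or that
\begin{equation}\label{eq:cond}
c_s\,s(n^*)\ge0.7\,(n^*-1).
\end{equation}
Then $\lim_{d\to\infty}\OPT_d=V(b^*)$. In particular, this holds for every $c_c$ if $c_ss_0\ge0.7$.
\item \emph{Policy.} Suppose that $b^*>0$ and \eqref{eq:cond} holds. Let $a$ come from an optimal design for $(n^*,b^*)$, and let $\tau^*=\zeta_{b^*}/((1+b^*)a)$. The limit is attained by one message $m$ followed by $(\tau^*+o(1))d$ menus of size $n^*$. All the menus are determined by $m$, and $|\EE[h\mid m]|\to0$.
\end{enumerate}
\end{theorem}

The theorem reduces the value of search to one number. Net of its cost, search multiplies the alignment $z$ in the pure communication problem by $\sqrt{1+b^*}$. The design problem also separates. The ratio $c_s/c_c$ determines the size and shape of the menus, and the level of the costs then determines how many are shown.

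The statement $|\EE[h\mid m]|\to0$ means that the best recommendation based on the message alone has utility tending to zero. The message splits the feature space into orthogonal blocks, and in each block it tells the agent which alternatives to put side by side. Each menu explores a new block. Condition~\eqref{eq:cond} ensures that $\RR^d$ has room for all the blocks. The proof is in Appendix~\ref{app:main}.

\subsubsection{Regimes of Operation}

The next result does not require \eqref{eq:cond}.

\begin{theorem}[Two regimes]\label{thm:regimes}
Fix $c_s,c_c>0$.
\begin{enumerate}
\item \emph{Communication-only regime.} If $\beta\ge\beta_0$, then $\OPT_d=\COMM_d$ for every $d$.
\item \emph{Hybrid regime.} If $\beta<\beta_0$, there are $\delta>0$ and $d_0$ with the following property. For $d\ge d_0$, every conversation with payoff at least $\OPT_d-\delta$ satisfies
\[
I\ge\delta d\qquad\text{and}\qquad\EE S\ge\delta d .
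\]
\end{enumerate}
\end{theorem}

Thus, throughout the hybrid regime, both pure policies lose an amount that does not vanish with $d$. The proof is in Appendix~\ref{app:regimes}.

\paragraph{Comparison with unlimited menus.} For the capped logarithmic cost, $\beta_0=1$. The switching line is then $c_c=c_s$, as it is for the optimized agent of \citet{djk}, but the regime $c_c>c_s$ is hybrid for every cap. The cap is the cause. Without it, treating each choice as a message of at most $\log n$ nats shows that no conversation beats one message priced at $\min\{c_c,c_s\}$. Their pure policies attain that value in the limit.

\paragraph{A linear search cost.} For $s(n)=n$, search becomes useful once $c_c/c_s$ exceeds $3/\log3\approx2.73$. As long as $c_c/c_s\le2/\log2\approx2.89$, the only positive index is $b_3$. So the first menus worth showing have three products.

\section{Conversations with Pairwise Comparisons}

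Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $r=\phi/\Phi$.

\begin{theorem}[Explicit solution]\label{thm:pairs}
Suppose that $s(2)=1$ and $s(n)\ge n-1$ for all $n$. Let $c_s\ge1/\sqrt{2\pi}$ and $c_c>c_s/\log2$. Let $y>0$ be the unique solution of
\begin{equation}\label{eq:y}
\log\big(2\Phi(y)\big)-\tfrac12\,y\,r(y)=c_s/c_c ,
\end{equation}
and put $b=r(y)/y$ and $\tau=\zeta_b/((1+b)y^2)$. Then $\tau\le1$ and $\lim_{d\to\infty}\OPT_d=V(b)$. With $T=\lfloor\tau(d-1)\rfloor$, the following conversation attains the limit.
\begin{enumerate}[label=(\roman*)]
\item The user names orthonormal vectors $m_1,\dots,m_T$. Their density with respect to the uniform law on orthonormal frames is proportional to
\[
\exp\Big(\frac1{\lambda_c\sqrt T}\sum_{t=1}^T|\ip h{m_t}|\Big).
\]
\item For each $t$, the agent shows the menu $\{m_t,-m_t\}$.
\item The agent delivers the sum of the chosen products, divided by $\sqrt T$.
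\end{enumerate}
\end{theorem}

Users with opposite preferences $h$ and $-h$ send messages with the same law. The message indicates which attributes the user cares about, and the comparisons reveal which way. The proof is in Appendix~\ref{app:pairs}.

For example, take $c_s=1$ and $y=1$, which corresponds to $c_c\approx2.66$. The agent asks for about $0.12\,d$ comparisons, and the limiting payoff is about $0.224$. Communication alone earns $V(0)\approx0.177$. Search alone earns at most $1/(2\pi)\approx0.159$ in the limit, as one sees by letting $c_c\to\infty$ in the theorem. Combining the two modes gains about $27\%$ over the better pure policy.

\section{Conclusion}

When search effort grows at least linearly with the menu size and $d$ is large, an optimal assistant always asks the user to communicate. It adds search exactly when a nat of information can be had more cheaply from a menu than from a message. Under \eqref{eq:cond}, the hybrid problem has a simple solution: one message about what matters, followed by many small menus that are fixed in advance.

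We have not determined the exact payoff when search is so cheap that the blocks no longer fit in $\RR^d$. The upper bound and the two regimes still hold in that range. Noisy choices and non-uniform priors also remain open.

\appendix

\section{Proofs of Preliminary Results}

Besides the chain rule and data processing for KL divergence, we use four known facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{f:gibbs} \emph{Gibbs' principle.} We have $\EE_QF-D(Q\|P)\le\log\EE_Pe^F$ whenever the terms are finite. For bounded $F$, equality holds when $dQ/dP\propto e^F$.
\item\label{f:harge} \citep{harge} Let $X$ have the law $N(y,\mathrm{Id})$ conditioned on a convex set of positive measure. Then $\EE F(X-\EE X)\le\EE F(g)$ for every convex function $F$.
\item\label{f:bl} \citep{bl} Let $X$ have the law $N(0,v\,\mathrm{Id})$, with $v\le1$, conditioned on a convex set of positive measure. Then $\Var F(X)\le\EE|\nabla F(X)|^2$ for every smooth square-integrable $F$.
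\item\label{f:prekopa} \citep{prekopa} If $X$ has a log-concave density and $L$ is affine, then $t\mapsto\PP(L(X)>t)$ is log-concave.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:first}}\label{app:first}

\paragraph{Part 1.} Let $P$ be the joint law of $h$ and the full transcript $Z$. At a communication turn with past transcript $z$, let $\bar p(\cdot\mid z)$ be the conditional law of the message given $z$ alone. Consider a second process in which $h\sim\sigma$ and menus are answered as before, but each message is drawn from $\bar p(\cdot\mid z)$ regardless of $h$. Let $\bar P$ be the law of $(h,Z)$ in this process.

The two processes differ only at communication turns. By the chain rule,
\[
D(P\|\bar P)=\EE_P\sum_{\text{communication turns}}D\big(p(\cdot\mid h,z)\,\|\,\bar p(\cdot\mid z)\big)=I .
\]
The last equality holds because, given $z$, both the summand and the information content of the message have mean equal to the conditional mutual information of $h$ and the message. In particular, $\Lambda=dP/d\bar P$ exists.

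We can generate the messages of the second process from a vector $\omega$ of independent uniform variables, one per turn. Let $\mu$ be the law of $\omega$. Then $Z=Z(h,\omega)$, and for fixed $\omega$ the process is a search tree $\TT_\omega$.

Give $(h,\omega)$ the law $P'$ with density $\Lambda(h,Z(h,\omega))$ with respect to $\sigma\otimes\mu$. Under $P'$, the pair $(h,Z)$ has law $P$, so $h\sim\sigma$. Also $D(P'\|\sigma\otimes\mu)=I$. The mutual information of $h$ and $\omega$ is therefore $I-D(P'_\omega\|\mu)\le I$, where $P'_\omega$ is the marginal of $\omega$. In the new conversation, the user sends $\omega\sim P'(\cdot\mid h)$ and the agent runs $\TT_\omega$.

\paragraph{Part 2.} Let $O$ be a Haar-distributed orthogonal matrix, and let $h'\sim Q$ be independent of it. Then $h=Oh'$ has law $\sigma$. The user sends $O$, drawn from its conditional law given $h$. The posterior is $Q$ rotated by $O$, so the information content is $D(Q\|\sigma)$. The agent runs $\TT$ with every product multiplied by $O$. Utility net of search cost is then $U_\TT(O^\top h)=U_\TT(h')$.

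\paragraph{Part 3.} Let $Q_\omega$ be the posterior after the message in Part 1. The payoff is at most $\EE[\EE_{Q_\omega}U_{\TT_\omega}-\lambda_cD(Q_\omega\|\sigma)]$. By \ref{f:gibbs}, this is at most the right side of \eqref{eq:risk}. For the reverse inequality, apply Part 2 with $dQ/d\sigma\propto e^{U_\TT/\lambda_c}$. With this choice, the density of $O$ given $h$ is proportional to $\exp(U_\TT(O^\top h)/\lambda_c)$. \qed

\subsection{Proof of Lemma~\ref{lem:design}}\label{app:design}

\paragraph{Parts (i) and (ii).} We have $\int f_y\,d\gamma=e^{-b|y|^2/2}$. Setting $f_\infty=0$ therefore makes $y\mapsto f_y$ a continuous map from the one-point compactification of $\RR^n$ to $L^1(\gamma)$. Hence the supremum is attained on the compactification. Discard points at infinity, repeated points, and points that give the maximum only on a null set.

The design $\{y,-y\}$ has value $2\Phi(|y|)e^{-b|y|^2/2}$, which exceeds $1$ for small $y\ne0$. A single point has value at most $1$. So $k\ge2$ points remain, and $a>0$.

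Let $C_i$ be the set on which $f_{y_i}$ is largest. The vector $y_i$ must maximize $y\mapsto\int_{C_i}f_y\,d\gamma$. Differentiating gives $\int_{C_i}(x-(1+b)y_i)f_{y_i}\,d\gamma=0$, that is, $\EE[X\mid Y]=(1+b)Y$.

The function $F=\max_if_{y_i}$ is locally Lipschitz, grows at most exponentially, and satisfies $\nabla F=y_iF$ almost everywhere on $C_i$. In an ambient space of dimension $j$, Gaussian integration by parts gives
\[
\EE X=\EE Y,\qquad \EE|X|^2=j+\EE\ip XY=j+(1+b)a .
\]
Since also $\EE X=(1+b)\EE Y$, both means vanish. So the $y_i$ are linearly dependent, and we may take $j=n-1$. Finally,
\[
D(q\|\gamma)=\EE\big[\ip XY-\tfrac{1+b}2|Y|^2\big]-\log A_n(b)=\tfrac12(1+b)a-\log A_n(b).
\]

\paragraph{Part (iii).} The function $A_n$ is a supremum of convex functions of $b$ and is at most $n$, so it is continuous on $(0,\infty)$. Lowering $b$ strictly raises the value of an optimal design, because some $y_i\ne0$. Thus $A_n$ is strictly decreasing.

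Integrating $f_y(x)\le e^{|x|^2/(2(1+b))}$ over $\RR^{n-1}$ gives the stated bound and the limit at $\infty$. The design $y_i=Re_i$ gives
\[
A_n(b)\ge ne^{-bR^2/2}\,\PP\big(R+g_1>\max_{2\le i\le n}g_i\big).
\]
Letting $b\downarrow0$ and then $R\to\infty$ gives the limit at $0$.

\paragraph{Part (iv).} Suppose that $a$ stays bounded along a sequence $b\downarrow0$. Each term of $A_n(b)=\sum_{i\le k}\int_{C_i}f_{y_i}\,d\gamma$ is at most $1$, and the sum tends to $n$. So eventually $k=n$, and $\PP(Y=y_i)\to1/n$ for each $i$. The $y_i$ are then bounded. Their limits along a subsequence satisfy
\[
\EE\max_ie^{\ip g{y_i}-|y_i|^2/2}=n=\EE\sum_ie^{\ip g{y_i}-|y_i|^2/2}.
\]
This is impossible, since all $n\ge2$ terms are positive. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{An Upper Bound for All Search Trees}

For $b>0$ and a convex set $K\subseteq\RR^d$ of positive measure, define
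\[
\Psi(K)=\max_{y\in\RR^d}\int_Kf_y\,d\gamma .
\]
The maximum exists because the integral is positive, continuous in $y$, and at most $e^{-b|y|^2/2}$. Also $\Psi(\RR^d)=1$.

\begin{proposition}[A Kraft-type inequality]\label{prop:kraft}
If a convex set $K$ is partitioned, up to null sets, into at most $n$ convex sets $K_i$, then
\[
\sum_i\Psi(K_i)\le A_n(b)\,\Psi(K).
\]
Consequently, if $b>b^*$, every search tree satisfies $\sum_\ell e^{-\beta S_\ell}\Psi(K_\ell)\le1$.
\end{proposition}

\begin{proof}
Let $y_0$ attain $\Psi(K)$, and let $y_0+w_i$ attain $\Psi(K_i)$. Let $X$ have density $\mathbf 1_Kf_{y_0}/\Psi(K)$ with respect to $\gamma$. Its law is $N(y_0,\mathrm{Id})$ conditioned on $K$. The first-order condition at $y_0$ says that $\EE X=(1+b)y_0$. Expanding the square gives
\[
f_{y_0+w}(x)=f_{y_0}(x)\,f_w\big(x-(1+b)y_0\big).
\]
Hence
\[
\sum_i\Psi(K_i)\le\int_K\max_if_{y_0+w_i}\,d\gamma=\Psi(K)\,\EE\max_if_{w_i}(X-\EE X).
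\]
The function $\max_if_{w_i}$ is convex. By \ref{f:harge}, the last expectation is at most $\EE\max_if_{w_i}(g)\le A_n(b)$.

If $b>b^*$, then $A_n(b)\le e^{\beta s(n)}$ for every $n$. So replacing a leaf by a menu never increases $\sum_\ell e^{-\beta S_\ell}\Psi(K_\ell)$. For the tree with one leaf, this sum equals $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part 1]
Fix a search tree and $b>b^*$. Write $\theta(x)=\theta_\ell$ and $S(x)=S_\ell$ for $x\in K_\ell$. Taking $y=t\theta_\ell$ in the definition of $\Psi(K_\ell)$, Proposition~\ref{prop:kraft} gives
\begin{equation}\label{eq:mgf}
\EE\exp\big(t\ip g{\theta(g)}-\beta S(g)\big)\le e^{(1+b)t^2/2}\qquad(t\ge0).
\end{equation}

We pass to the sphere through moments. For an integer $p\ge1$ and real $v$, we have $v_+^p\le(p/(et))^pe^{tv}$. With $t=\sqrt{p/(1+b)}$, this gives
\[
\EE\big[\ip g{\theta(g)}_+^p\,e^{-\beta S(g)}\big]\le(1+b)^{p/2}(p/e)^{p/2}\le(1+b)^{p/2}\,\EE|g_1|^p .
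\]
The last inequality is immediate for $p=1,2$, and it follows for all $p$ by induction. Indeed, when $p$ increases by $2$, $\EE|g_1|^p$ is multiplied by $p+1$, while $(p/e)^{p/2}$ is multiplied by $\exp(\frac12\int_p^{p+2}\log u\,du)\le p+1$.

The functions $\theta$ and $S$ depend only on $h=g/|g|$, which has law $\sigma$ and is independent of $|g|$. Dividing by $\EE|g|^p$ yields
\[
\EE\big[\ip h{\theta(h)}_+^p\,e^{-\beta S(h)}\big]\le(1+b)^{p/2}\,\EE|h_1|^p .
\]
For $p=0$, the corresponding bound $\EE e^{-\beta S}\le1$ is \eqref{eq:mgf} with $t=0$. Multiply by $\lambda_c^{-p}/p!$ and sum over $p\ge0$. Since $\beta=\lambda_s/\lambda_c$, we get
\[
\EE e^{U_\TT(h)/\lambda_c}\le\EE\exp\big(\sqrt{1+b}\,|h_1|/\lambda_c\big).
\]
Let $b\downarrow b^*$ and apply \eqref{eq:risk}.
\end{proof}

\subsection{A Matching Conversation}

\begin{proposition}[Block conversations]\label{prop:block}
Fix $n$ with $s(n)<\infty$, a number $b>0$, and an optimal design $y_1,\dots,y_k$ for $(n,b)$. Let $0<\tau\le1/(n-1)$ and $\zeta=\tau(1+b)a$. There are conversations with one message $m$, followed by $T=\lfloor\tau(d-1)\rfloor$ menus of size $k$ determined by $m$, whose payoff as $d\to\infty$ is at least
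\begin{equation}\label{eq:block}
\sqrt{\frac{(1+b)\zeta}{1+\zeta}}-\frac{c_c}2\log(1+\zeta)+\tau c_c\big(\log A_n(b)-\beta s(n)\big)-o(1).
\end{equation}
They satisfy $|\EE[h\mid m]|\to0$.
\end{proposition}

\begin{proof}
We construct a law $Q$ and a tree $\TT$, and apply Theorem~\ref{thm:first}(2).

\emph{The law.} Choose $T$ disjoint blocks of $n-1$ coordinates and one further coordinate, with unit vector $e_0$. Let $\xi\in\RR^d$ have independent components as follows. Block $t$ is a vector $X_t$ with the law $q$ of Lemma~\ref{lem:design}, and $Y_t$ is its associated design point. The coordinate $\xi_0$ is uniform on $[1,1+1/d]$. The remaining coordinates are standard Gaussian. Let $Q$ be the law of $\xi/|\xi|$.

\emph{The tree.} Let $y_i^{(t)}$ be a copy of $y_i$ in block $t$, and put
\[
w_{t,i}=y_i^{(t)}-\tfrac{1+b}2|y_i|^2e_0\qquad(1\le i\le k).
\]
Let $\hat Y_t$ be the $y_i$ for which $\ip\xi{w_{t,i}}$ is largest. If $\xi_0$ were $1$, we would have $\hat Y_t=Y_t$. Since ties have probability zero, $\PP(\hat Y_t\ne Y_t)\to0$ as $d\to\infty$. This probability does not depend on $t$.

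The $w_{t,i}$ need not be unit vectors, so we convert them to products. For $d\ge n$, perturb each set $\{w_{t,i}\}_i$ so that it is affinely independent. Since $\xi$ has a density, the perturbation can be so small that all $T$ choices are unchanged with probability at least $1-1/d$. Affinely independent points lie on a common sphere. Subtracting its center and dividing by its radius gives unit vectors that every user ranks in the same order. These form menu $t$.

At the end, the agent places the chosen design point in each block and normalizes the resulting vector. If that vector is zero, it delivers any product.

\emph{Utility.} By Cauchy--Schwarz, $\EE|\ip{X_t}{\hat Y_t-Y_t}|\to0$. Lemma~\ref{lem:design}(ii) and the law of large numbers then give, in probability,
\[
\frac1d\sum_t\ip{X_t}{\hat Y_t}\to\zeta,\qquad\frac1d\sum_t|\hat Y_t|^2\to\frac\zeta{1+b},\qquad\frac{|\xi|^2}d\to1+\zeta .
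\]
The utility is bounded, so its mean tends to $\sqrt{(1+b)\zeta/(1+\zeta)}$.

\emph{Costs.} The search cost is at most $\tau c_ss(n)=\tau c_c\beta s(n)$. Let $\nu$ be the law of $\xi$. By Lemma~\ref{lem:design}(ii),
\[
D(\nu\|\gamma)=\tfrac12d\zeta-\tau d\log A_n(b)+O(\log d),\qquad\EE|\xi|^2=d(1+\zeta)+O(1).
\]
The direction of an $N(0,(1+\zeta)\mathrm{Id})$ vector has law $\sigma$. By data processing,
\begin{align*}
D(Q\|\sigma)&\le D\big(\nu\,\|\,N(0,(1+\zeta)\mathrm{Id})\big)=D(\nu\|\gamma)+\frac d2\log(1+\zeta)-\frac{\zeta\,\EE|\xi|^2}{2(1+\zeta)}\\
&=\frac d2\log(1+\zeta)-\tau d\log A_n(b)+O(\log d).
\end{align*}
This proves \eqref{eq:block}.

\emph{The posterior mean.} The posterior is a rotation of $Q$. With $R=\sqrt{d(1+\zeta)}$,
\[
|\EE[h\mid m]|=\big|\EE[\xi/|\xi|]\big|\le|\EE\xi|/R+\EE\big|1-|\xi|/R\big| .
\]
The first term tends to zero because $|\EE\xi|\le2$. The second does too, because $|\xi|/R\to1$ in probability and its second moment is bounded.
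\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Parts 2 and 3]
Part 1 and \eqref{eq:laplace} give $\limsup\OPT_d\le V(b^*)$. If $b^*=0$, then $\COMM_d$ attains this limit.

Now let $b=b^*>0$ and $n=n^*$, and assume \eqref{eq:cond}. We apply Proposition~\ref{prop:block} with $\tau=\tau^*$, so that $\zeta=\zeta_b$. The third term of \eqref{eq:block} vanishes by \eqref{eq:index}, and the first two sum to $V(b)$.

We must check that $(n-1)\tau^*\le1$. Put
\[
\kappa=\frac{2\log A_n(b)}{n-1}=\frac{2\beta s(n)}{n-1}.
\]
Since $D(q\|\gamma)\ge0$, we have $(1+b)a\ge(n-1)\kappa$. Lemma~\ref{lem:design}(iii) gives $e^\kappa\le1+1/b$, that is, $1+b\le1/(1-e^{-\kappa})$. Since $A_n(b)\le n\le2^{n-1}$, we have $\kappa\le2\log2$. The function $\kappa/(1-e^{-\kappa})$ is increasing, so $(1+b)\kappa\le\frac83\log2<1.85$. Condition~\eqref{eq:cond} says that $c_c\kappa\ge1.4$. Using $\zeta_b\le(1+b)/c_c^2$, we obtain
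\[
(n-1)\tau^*\le\frac{\zeta_b}\kappa\le\frac{(1+b)\kappa}{(c_c\kappa)^2}\le\frac{1.85}{1.96}<1 .
\]

Finally, the design has $k=n^*$ points. Indeed, $\log A_k(b^*)\ge\beta s(n^*)\ge\beta s(k)$, so $b_k\ge b^*$, and $n^*$ is the smallest maximizer.
\end{proof}

\section{Proof of Theorem~\ref{thm:regimes}}\label{app:regimes}

We first show that utility varies substantially within any cone that has linearly many facets and is not too small. We then use \eqref{eq:risk} to turn this variation into a gain from communication.

\subsection{Variance of the Squared Norm in a Polyhedron}

\begin{lemma}\label{lem:var}
For every $C\ge1$ there is $c>0$ with the following property. Let $P\subseteq\RR^k$ be an intersection of at most $Ck$ halfspaces, with $\gamma(P)\ge e^{-Ck}$. If $x$ has the law $\gamma$ conditioned on $P$, then $\Var|x|^2\ge ck$.
\end{lemma}

\begin{proof}
We may take $P=\{x:L_j(x)>0\text{ for }j\le N\}$, where $L_j(x)=\alpha_j-\ip{u_j}x$, $u_j\ne0$ and $N\le Ck$. All probabilities refer to $\gamma$ conditioned on $P$. On $P$, define
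\[
G(x)=\mathrm{Id}+\sum_j\frac{u_ju_j^\top}{L_j(x)^2},\qquad v(x)=G(x)^{-1}x,\qquad W(x)=\ip x{v(x)}\le|x|^2 .
\]
Step 1 bounds the variance below in terms of $\EE W$. Step 2 shows that $\EE W$ is of order $k$.

\medskip
\noindent\emph{Step 1.} We claim that
\begin{equation}\label{eq:cr}
\Var|x|^2\ge\frac{4(\EE W)^2}{2k+9\,\EE W}.
\end{equation}
Let $w$ be a smooth vector field with compact support in $P$ and Jacobian $\nabla w$. Put $H=\ip xw-\operatorname{div}w$. Gaussian integration by parts gives
\[
\EE H=0,\qquad\EE[|x|^2H]=2\,\EE\ip xw,\qquad\EE H^2=\EE\big[|w|^2+\tr((\nabla w)^2)\big].
\]
Write $\|M\|_G=\|G^{1/2}MG^{-1/2}\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. The trace is invariant under conjugation, so $\tr(M^2)\le\|M\|_G^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
4(\EE\ip xw)^2\le\Var|x|^2\cdot\EE\big[|w|^2+\|\nabla w\|_G^2\big].
\end{equation}

We want to take $w=v$. Let $\varrho_j=\ip{u_j}v/L_j$, so that $|v|^2+|\varrho|^2=v^\top Gv=W$. Let $U$ be the matrix with columns $G^{-1/2}u_j/L_j$. Then $UU^\top=\mathrm{Id}-G^{-1}$, so $U$ has operator norm at most $1$. Differentiating $Gv=x$ gives
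\[
G^{1/2}(\nabla v)G^{-1/2}=G^{-1}-2U\operatorname{diag}(\varrho)U^\top .
\]
Hence $\|\nabla v\|_G\le\sqrt k+2\sqrt W$, and $|v|^2+\|\nabla v\|_G^2\le2k+9W$.

To justify this choice of $w$, let $F(x)=|x|^2/2-\sum_j\log L_j(x)$. Its sublevel sets are compact subsets of $P$. Also
\[
|G^{-1/2}\nabla F|=|G^{-1/2}x+U\mathbf 1|\le|x|+\sqrt N.
\]
Take a smooth $\chi:\RR\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and set $w=\chi(F/R)\,v$. Then
\[
\|\nabla w\|_G\le\|\nabla v\|_G+\|\chi'\|_\infty\,|x|\,(|x|+\sqrt N)/R .
\]
Letting $R\to\infty$ in \eqref{eq:cs} and using dominated convergence proves \eqref{eq:cr}.

\medskip
\noindent\emph{Step 2.} We show that $\PP(W>\epsilon k)\ge1/4$ for some $\epsilon=\epsilon(C)>0$. The right side of \eqref{eq:cr} increases with $\EE W$, so this proves the lemma.

Let $Z_j=L_j/\EE L_j$. Fix $t>0$, and suppose that $p=\PP(Z_j\le t)>0$. By \ref{f:prekopa}, $\PP(Z_j>u)\le(1-p)^{u/t}\le e^{-pu/t}$ for $u\ge t$. Thus $1=\EE Z_j\le t+t/p\le2t/p$, and so $\PP(Z_j\le t)\le2t$. Together with Markov's inequality, this gives
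\[
\EE|\log_2Z_j|\le\int_0^\infty3\cdot2^{-u}\,du<5.
\]
The integer labels $i_j=\lfloor\log_2Z_j\rfloor$ therefore satisfy $\EE|i_j|\le6$.

Partition $P$ into classes according to the vector of labels. With probability at least $3/4$, we have $\sum_j|i_j|\le24N$. Since $\sum_{i\in\mathbb Z}2^{-|i|}=3$, at most $J=2^{24N}3^N$ classes satisfy this inequality. Call such a class \emph{heavy} if its probability is at least $1/(4J)$. The heavy classes have total probability at least $1/2$.

Fix a heavy class $B$ and a point $x_B\in B$, and let $G_B=G(x_B)$. For $x\in B$, each ratio $L_j(x)/L_j(x_B)$ lies in $(1/2,2)$. Hence
\[
G(x)\preceq4G_B,\qquad(x-x_B)^\top(G_B-\mathrm{Id})(x-x_B)\le N .
\]
The second inequality gives
\[
\frac{e^{-Ck}}{4J}\le\gamma(B)\le e^{N/2}\int e^{-\frac12(x-x_B)^\top(G_B-\mathrm{Id})(x-x_B)}\,d\gamma(x)\le\frac{e^{N/2}}{\sqrt{\det G_B}} .
\]
By the first inequality, $B\cap\{W\le\epsilon k\}$ lies in the ellipsoid $\{x^\top G_B^{-1}x\le4\epsilon k\}$. A ball of radius $R$ has volume at most $(2\pi eR^2/k)^{k/2}$, and the density of $\gamma$ is at most $(2\pi)^{-k/2}$. So this ellipsoid has Gaussian measure at most $\sqrt{\det G_B}\,(4e\epsilon)^{k/2}$. Summing over the heavy classes and dividing by $\gamma(P)$,
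\[
\PP(x\text{ is in a heavy class and }W\le\epsilon k)\le4J^2e^{N/2}e^{2Ck}(4e\epsilon)^{k/2}.
\]
Since $N\le Ck$, the right side is at most $1/4$ for all $k\ge1$ once $\epsilon$ is small in terms of $C$.
\end{proof}

\subsection{The Gain from Communication within One Leaf}

\begin{proposition}\label{prop:cone}
For $C\ge1$, $\rho>0$ and $c_c>0$, there are $\eta>0$ and $d_0$ such that the following holds for $d\ge d_0$. Let $K\subseteq\RR^d$ be an intersection of at most $Cd$ halfspaces through the origin, with $\sigma(K)\ge e^{-Cd}$. Let $\sigma_K$ be $\sigma$ conditioned on $K$. If $\theta$ is a unit vector with $\bar u:=\EE_{\sigma_K}\ip h\theta\ge\rho$, then
\[
\lambda_c\log\EE_{\sigma_K}e^{\ip h\theta/\lambda_c}\ge\bar u+\eta .
\]
\end{proposition}

\begin{proof}
All constants below depend only on $C$, $\rho$ and $c_c$. Let $\gamma_K$ be $\gamma$ conditioned on $K$. Since $K$ is a cone, a vector with this law has direction $h\sim\sigma_K$ and an independent length distributed as $|g|$. Write the vector as $t\theta+x$ with $x\perp\theta$. Then
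\[
\ip h\theta=F_t(|x|^2),\qquad\text{where }F_t(u)=t/\sqrt{t^2+u}.
\]
Given $t$, the vector $x$ is a standard Gaussian in $\theta^\perp$ conditioned on the slice $P_t=\{x:t\theta+x\in K\}$. We shrink $x$ slightly within this slice.

\emph{Good slices.} Call $t$ \emph{good} if $\rho\sqrt d/2\le t\le2\sqrt d$ and $\gamma(P_t)\ge e^{-2Cd}$. By \ref{f:bl}, $\Var t\le1$. Also $\EE t=\bar u\,\EE|g|\ge\rho\sqrt{d-1}$, and $\PP(t>2\sqrt d)\le\PP(|g|>2\sqrt d)\to0$. The density of $t$ is $\phi(t)\gamma(P_t)/\sigma(K)$, so $\gamma(P_t)<e^{-2Cd}$ has probability at most $e^{-Cd}$. Thus $t$ is good with probability at least $1/2$ for large $d$.

\emph{Shrinking one slice.} Fix a good $t$. For $\epsilon\in[0,1]$, let $\nu_\epsilon$ be $N(0,\mathrm{Id}/(1+\epsilon))$ conditioned on $P_t$, and let $M(\epsilon)=\EE_{\nu_\epsilon}|x|^2$. Then $M'(\epsilon)=-\frac12\Var_{\nu_\epsilon}|x|^2$. Applying \ref{f:gibbs} to $|x|^2/4$ gives
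\[
M(\epsilon)\le M(0)\le4\big(2Cd+\tfrac d2\log2\big)\le10Cd .
\]
Under $\nu_\epsilon$, the vector $\sqrt{1+\epsilon}\,x$ has the law $\gamma$ conditioned on $\sqrt{1+\epsilon}\,P_t$. By a change of variables and Jensen's inequality,
\[
\gamma\big(\sqrt{1+\epsilon}\,P_t\big)\ge\int_{P_t}e^{-\epsilon|x|^2/2}\,d\gamma\ge\gamma(P_t)\,e^{-M(0)/2}\ge e^{-7Cd}.
\]
So Lemma~\ref{lem:var} applies in dimension $d-1$ with constant $14C$. It gives $M'\le-c_1d$ on $[0,1]$ for some $c_1>0$. Hence
\[
M(0)-M(\epsilon)\ge c_1\epsilon d .
\]
The information needed for this change is
\[
D(\nu_\epsilon\|\nu_0)\le D(\nu_\epsilon\|\nu_0)+D(\nu_0\|\nu_\epsilon)=\tfrac\epsilon2\big(M(0)-M(\epsilon)\big).
\]

For good $t$, we have $|F_t'|\le2/(\rho^2d)$ on $[0,\infty)$. We also have $-F_t'\ge c_2/d$ on $[0,10Cd]$, for some $c_2>0$. By \ref{f:bl}, $\Var_{\nu_\epsilon}|x|^2\le40Cd$. Therefore $\EE_{\nu_\epsilon}F_t(|x|^2)=F_t(M(\epsilon))+O(d^{-1/2})$, uniformly in $\epsilon\in[0,1]$. Taking $\epsilon=\min\{1,c_2/c_c\}$, we obtain
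\begin{align*}
\EE_{\nu_\epsilon}F_t(|x|^2)-\EE_{\nu_0}F_t(|x|^2)-\lambda_cD(\nu_\epsilon\|\nu_0)
&\ge\Big(c_2-\frac{c_c\epsilon}2\Big)\frac{M(0)-M(\epsilon)}d-O(d^{-1/2})\\
&\ge\tfrac12c_1c_2\epsilon-O(d^{-1/2}).
\end{align*}

\emph{Conclusion.} Modify $\gamma_K$ by keeping the law of $t$ and replacing $\nu_0$ by $\nu_\epsilon$ on every good slice. Let $Q$ be the resulting law of the direction. The chain rule and data processing give
\[
\EE_Q\ip h\theta-\lambda_cD(Q\|\sigma_K)\ge\bar u+\tfrac18c_1c_2\epsilon
\]
for large $d$. The claim follows from \ref{f:gibbs}.
\end{proof}

\subsection{Completing the Proof}

\paragraph{Part 1.} In any conversation $\pi$, replace each search turn by a message that announces the user's favorite from the same menu. Given the past, this message has expected information content at most $\log n\le\beta_0s(n)$. The new conversation has no search, so
\begin{equation}\label{eq:replace}
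\mathcal P_d(\pi)\le\COMM_d+\lambda_c(\beta_0-\beta)\,\EE S .
\end{equation}
If $\beta\ge\beta_0$, this gives $\OPT_d=\COMM_d$.

\paragraph{Part 2: search is needed.} Let $\beta<\beta_0$, and choose $n$ with $\log n>\beta s(n)$. By Lemma~\ref{lem:design}(iii) and (iv), we can choose $b>0$ so small that $\log A_n(b)>\beta s(n)$ and $\tau:=\zeta_0/((1+b)a)\le1/(n-1)$. Proposition~\ref{prop:block}, with $\zeta=\zeta_0$, then gives
\[
\liminf_{d\to\infty}\OPT_d>V(0)=\lim_{d\to\infty}\COMM_d.
\]
By \eqref{eq:replace}, for small $\delta$ and large $d$, a payoff of at least $\OPT_d-\delta$ forces $\EE S\ge\delta d$.

\paragraph{Part 2: communication is needed.} Let $v_0=V(0)/2$ and $0<\delta\le v_0/2$, and let $d$ be large. Suppose that a conversation has payoff at least $\OPT_d-\delta$ and $I\le\delta d$. Its payoff is then at least $v_0$. We derive a contradiction when $\delta$ is small.

By Theorem~\ref{thm:first}(1), we may assume that it consists of a message $\omega$, with posterior $Q_\omega$, followed by a tree $\TT_\omega$. For a leaf $\ell$ of this tree, put $p_\ell=\sigma(K_\ell)$ and $q_\ell=Q_\omega(K_\ell)$. When $q_\ell>0$, let $\sigma_\ell$ and $Q_\ell$ be $\sigma$ and $Q_\omega$ conditioned on $K_\ell$, and define
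\begin{gather*}
D_\ell=D(Q_\ell\|\sigma_\ell),\qquad u_\ell=\EE_{Q_\ell}\ip h{\theta_\ell},\qquad\bar u_\ell=\EE_{\sigma_\ell}\ip h{\theta_\ell},\\
\Gamma_\ell=\lambda_c\log\EE_{\sigma_\ell}e^{\ip h{\theta_\ell}/\lambda_c},\qquad\Delta_\ell=\Gamma_\ell-u_\ell+\lambda_cD_\ell .
\end{gather*}
By \ref{f:gibbs}, $\Delta_\ell\ge0$. By the chain rule, $D(Q_\omega\|\sigma)=D(q\|p)+\sum_\ell q_\ell D_\ell$. Using \eqref{eq:risk} and then \ref{f:gibbs},
\begin{align*}
\OPT_d&\ge\lambda_c\log\sum_{\ell:q_\ell>0}p_\ell\,e^{(\Gamma_\ell-\lambda_sS_\ell)/\lambda_c}\ge\sum_\ell q_\ell(\Gamma_\ell-\lambda_sS_\ell)-\lambda_cD(q\|p)\\
&=\EE_{Q_\omega}U_{\TT_\omega}-\lambda_cD(Q_\omega\|\sigma)+\sum_\ell q_\ell\Delta_\ell .
\end{align*}
From now on, $\ell$ is the random leaf reached in the conversation. Averaging over $\omega$ gives
\begin{equation}\label{eq:gap}
\EE\Delta_\ell\le\delta .
\end{equation}

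Since the payoff is at least $v_0$, we have $\EE u_\ell\ge v_0$ and $\EE S\le d/c_s$. As $u_\ell\le1$, it follows that $\PP(u_\ell\ge v_0/2)\ge v_0/2$. Also $\EE D_\ell\le\delta d$. The entropy of $q$ is at most the expected sum of $\log n$ over the menus shown. Hence
\[
\EE\log(1/p_\ell)\le\beta_0\,\EE S+\EE D(q\|p)\le(\beta_0/c_s+1)\,d .
\]
By Markov's inequality, there is $C\ge1$, independent of $\delta$ and $d$, such that with probability at least $v_0/4$,
\begin{equation}\label{eq:good}
u_\ell\ge v_0/2,\qquad S_\ell/s_0\le Cd,\qquad p_\ell\ge e^{-Cd},\qquad D_\ell\le C\delta d .
\end{equation}

Fix a leaf that satisfies \eqref{eq:good}. Multiply $h$ by an independent length distributed as $|g|$. This turns $\sigma_\ell$ into $\gamma$ conditioned on $K_\ell$, and it leaves $D_\ell$ unchanged. Applying \ref{f:gibbs}, and then \ref{f:harge} to the function $x\mapsto e^{t\ip x{\theta_\ell}}$, gives
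\[
t\,\EE|g|\,(u_\ell-\bar u_\ell)\le D_\ell+t^2/2\qquad(t>0).
\]
Thus $u_\ell-\bar u_\ell\le\sqrt{2D_\ell}/\EE|g|\le2\sqrt{C\delta}$.

Let $\eta$ be given by Proposition~\ref{prop:cone} for this $C$ and $\rho=v_0/4$. Take $\delta$ so small that $2\sqrt{C\delta}\le\min\{v_0/4,\eta/2\}$. Then $\bar u_\ell\ge v_0/4$, so $\Gamma_\ell\ge\bar u_\ell+\eta$ and $\Delta_\ell\ge\eta/2$. Therefore $\EE\Delta_\ell\ge v_0\eta/8$. This contradicts \eqref{eq:gap} if also $\delta<v_0\eta/8$. \qed

\section{Proof of Theorem~\ref{thm:pairs}}\label{app:pairs}

In a search tree, a menu of size $n$ can be replaced by $n-1$ comparisons, each between the current favorite and the next product. This identifies the same favorite with no more effort. By \eqref{eq:risk}, we may therefore assume that $s(n)=\infty$ for $n\ge3$. Then $b^*=b_2$, which is positive because $\beta<\log2$.

\paragraph{The optimal design is symmetric.} Let $b=b_2$. By Lemma~\ref{lem:design}, an optimal design consists of two real numbers $y$ and $-y'$ with $y,y'>0$. Their cells meet at $x_0=(1+b)(y-y')/2$. Let
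\[
\psi(u)=\EE[u+g_1\mid u+g_1>0]=u+r(u).
\]
This function is strictly increasing, because its derivative is a conditional variance. Given $Y=y$, the variable $X$ is $N(y,1)$ conditioned on $X>x_0$, and similarly for $Y=-y'$. So the identity $\EE[X\mid Y]=(1+b)Y$ reads
\[
\psi(y-x_0)=(1+b)y-x_0,\qquad\psi(y'+x_0)=(1+b)y'+x_0 .
\]
Both right sides equal $(1+b)(y+y')/2$, so $y-x_0=y'+x_0$. The same equations give $by=r(y-x_0)$ and $by'=r(y'+x_0)$. Hence $y=y'$ and $x_0=0$. It follows that
\[
b=r(y)/y,\qquad a=y^2,\qquad\log A_2(b)=B(y):=\log\big(2\Phi(y)\big)-\tfrac12yr(y).
\]
Thus \eqref{eq:index} becomes \eqref{eq:y}.

\paragraph{The blocks fit.} The function $r$ is decreasing and convex \citep{sampford}. So $B'=(r-yr')/2>0$ and $B''=-yr''/2\le0$ on $[0,\infty)$. In particular, the solution of \eqref{eq:y} is unique. Since $B(0)=0$ and $B'(0)=1/\sqrt{2\pi}$, concavity gives $\beta\le y/\sqrt{2\pi}$. Therefore
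\[
\tau=\frac{\zeta_b}{(1+b)y^2}\le\frac1{c_c^2y^2}\le\frac1{2\pi c_s^2}\le1 .
\]
Proposition~\ref{prop:block} and Theorem~\ref{thm:main}(1) now give $\OPT_d\to V(b)$.

\paragraph{The policy.} The two design points have equal norms, so the offsets along $e_0$ in Proposition~\ref{prop:block} cancel and no perturbation is needed. The tree shows $\{e_t,-e_t\}$ for $t\le T$, and
\[
U_\TT(h)=T^{-1/2}\sum_{t\le T}|h_t|-\lambda_sT .
\]
By the proof of Theorem~\ref{thm:first}(3), the message $O$ with conditional density proportional to $\exp(U_\TT(O^\top h)/\lambda_c)$ does at least as well with this tree as the message in Proposition~\ref{prop:block}. Both this density and the rotated tree depend on $O$ only through the vectors $m_t=Oe_t$ for $t\le T$. This is the stated conversation. \qed

\end{document}
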